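# Robust Forecast Aggregation with Logarithmic and Other Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling the predictions of $n$ Bayesian experts is worthwhile only if it does better than following one of them at random. Under squared error it is known to do so, by a constant factor, whenever the experts' signals are projective substitutes. This paper settles the same question for every continuous strictly proper loss on finitely many classes. A random expert can be beaten in the worst case if and only if the divergence of the loss is symmetric up to a constant factor. The logarithmic loss fails this condition, and for it we determine how the best relative improvement depends on the prior. With $m$ equally likely classes, the improvement is of order $\log\log m/\log m+m^{-\Theta(1/n)}$, so it stays bounded away from zero exactly when $n$ is at least of order $\log m$. For fixed $n$, logarithmic pooling with weights that sum to slightly more than one attains it with the optimal leading constant.

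## 1 Introduction

Probabilistic predictions are often combined without access to the data behind them. Ensembles of neural networks average class probabilities (Lakshminarayanan et al., 2017), products of experts multiply them (Hinton, 2002), and forecasts from human panels are averaged on the logit scale and then made more extreme (Satopää et al., 2014). In each case the overlap between the sources of information is unknown. Robust aggregation (Arieli et al., 2018) therefore evaluates a rule by its worst case over a class of joint distributions.

We consider a label $Y\in\{1,\dots,m\}$, $m\ge2$, whose prior $\mu$ has positive entries, and $n\ge2$ experts who observe signals $S_1,\dots,S_n$. The joint law of the label and the signals is called a *structure*. For $A,B\subseteq[n]$, let

$$P_A=\Pr(Y=\cdot\mid S_A),\qquad P_{B\to A}=E[P_B\mid S_A].$$

The aggregator sees only the individual reports $P_1,\dots,P_n$. It issues a distribution $Z$ and pays $\ell(Z,Y)$.

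**Assumption 1 (Proper Loss).** The loss $\ell(p,y)\in[0,\infty]$ is continuous in $p$ and finite in the interior of the simplex. Its divergence
$$D(p\|q)=\sum_{y:\,p_y>0}p_y\{\ell(q,y)-\ell(p,y)\}$$
is positive whenever $p\ne q$.

The Brier loss gives the squared distance, and the logarithmic loss $\ell(p,y)=-\log p_y$ gives the Kullback–Leibler divergence. Without a restriction on the structure, the reports may be useless even when the signals jointly determine $Y$. We use the condition of Neyman and Roughgarden (2022, Definition 2.8), with $D$ in place of the squared distance.

**Assumption 2 (Projective Substitutes).** Let $d(A,B)=E\,D(P_B\|P_{B\to A})$. For all $A,B\subseteq[n]$ and $i\in[n]$,
$$d(A,B)\ge d(A\cup\{i\},B\cup\{i\}).$$

In words, giving the same extra signal to two groups makes it no harder for one group to predict the other's belief.

Chen and Waggoner (2016) introduced a weaker condition, that the value of information is submodular. Under it, a random expert secures a fraction $1/n$ of the reduction in loss available from all the signals. Neyman and Roughgarden (2022) used secret sharing to show that this is best possible under the weaker condition. Under Assumption 2 and squared error, they proved that averaging secures about $1.866/n$, and that an average with total weight above one secures about $2.598/n$. No rule exceeds $4/n$ (Neyman, 2024). Frongillo et al. (2025) allow additional queries, again under squared error. Arieli et al. (2018), Guo et al. (2025) and Chen et al. (2026) study additive regret, mainly for conditionally independent signals.

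General losses have been treated in two neighboring problems. Frongillo et al. (2023) give a Bregman version of a substitutes condition for two experts who communicate until they agree. Neyman and Roughgarden (2023) associate a quasi-arithmetic pool with each proper loss and compare it with a random expert outcome by outcome. Neither gives a guarantee for one-shot reports relative to the full information $P_{[n]}$. To our knowledge, it has remained open whether Assumption 2 allows anything better than $1/n$ under the logarithmic loss. Averaging does not suffice. If $Y$ is uniform on $\{0,1\}^n$ and expert $i$ sees the $i$th bit, then $d(A,B)=|B\setminus A|\log2$, so Assumption 2 holds, yet the average has the same loss as a single report.

We first characterize the losses for which $1/n$ can be beaten, and the logarithmic loss is not among them. We then quantify what remains possible under this loss for a given prior. With $L=\log(1/\min_y\mu_y)$, the best relative improvement on $1/n$ is of order

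$$\frac{\log(1+L)}{L}+e^{-\Theta(L/n)}.$$

An equal mixture of the average and a weighted logarithmic pool achieves this order.

## 2 Aggregation via pooling

### 2.1 Optimal approximation ratio

**Definition 1 (Approximation Ratio).** The gain of a prediction $Z$ is $v(Z)=E\ell(\mu,Y)-E\ell(Z,Y)$, and $f(A)=v(P_A)$. The ratio of a rule at the prior $\mu$ is the infimum of $v(Z)/f([n])$ over all structures with prior $\mu$ that satisfy Assumption 2 and $f([n])>0$. We write $V_n(\mu)$ for the supremum of this ratio over all measurable, possibly randomized, rules. The rules may depend on $\mu$.

The relevant property of the loss is its *symmetry coefficient*, a quantity used in optimization by Bauschke et al. (2017):

$$\alpha=\inf\left\{\frac{D(p\|q)}{D(q\|p)}:\ p\ne q\text{ in the interior of the simplex}\right\}\in[0,1].$$

Let $Z^{\rm qa}=\arg\min_z\sum_iD(z\|P_i)$ be the quasi-arithmetic pool. It does not use the prior.

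**Theorem 1 (Losses for Which a Random Expert Can Be Beaten).** Suppose Assumption 1 holds.

1. If $\alpha=0$, then $\inf_\mu V_n(\mu)=1/n$ for every $n\ge2$.
2. If $\alpha>0$, then for every $n\ge2$ and every $\mu$, the ratio of $Z^{\rm qa}$ is at least
$$\frac1n\left\{1+\frac\alpha2(1-2^{-\alpha})\right\}.$$
As $n\to\infty$, it is at least $(1+\alpha-o(1))/n$, uniformly in $\mu$.

The Brier and spherical losses have $\alpha>0$, since their divergences are comparable to the squared distance. The proof shows that every unbounded loss has $\alpha=0$. The rest of the main text concerns the logarithmic loss.

### 2.2 Likelihood ratio background

Define $x_A=P_A(y)/\mu_y\in[0,e^L]$, a function of $S_A$ and a class $y$. Under $E$ we evaluate it at the true label $y=Y$. Under $E_0$ we draw $y\sim\mu$ independently of the signals. For nonnegative $g$,

$$E\,g(S_A,Y)=E_0[x_A\,g(S_A,y)].$$

With $\phi(x)=x\log x-x+1$, we have $f(A)=E\log x_A=E_0\phi(x_A)$.

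To analyze a symmetric rule, under any loss, we relabel the experts by a uniform random permutation that is announced to all of them. This preserves Assumption 2, the gain of the rule and $f([n])$, and it makes the reports exchangeable. Then $f(A)=f_{|A|}$, and we put

$$h=f_1,\qquad \delta_k=f_{k+1}-f_k,\qquad r=h-f_n/n.$$

Here $h$ is the gain of a random expert and $r\ge0$ measures the redundancy of the signals. We also need two nonnegative measures of disagreement,

$$H=\tfrac12E_0(\sqrt{x_1}-\sqrt{x_2})^2,\qquad \Gamma=E\log\frac{x_1+x_2}{2\sqrt{x_1x_2}}.$$

### 2.3 Pooling weights under the logarithmic loss

Consider the average $\bar P=n^{-1}\sum_iP_i$ and the logarithmic pool

$$Z^{\log}(y)\propto\mu_y\prod_{i=1}^n\left\{\frac{P_i(y)}{\mu_y}\right\}^{W/n},\qquad W=1+\frac{\log(1+L/136)}{L}.$$

Their analysis rests on the following lemma.

**Lemma 1.** Under Assumption 2, after relabeling,

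1. $E_0\,\phi(\sqrt{x_1x_2})\le68(r+H)$;
2. $h\le80\,e^{1+2L/(n-1)}(r+H+\Gamma)$.

The first part controls the cost of a total weight above one. That cost arises when experts are confident about the same classes, and Assumption 2 ties shared confidence to redundancy or disagreement. The second part uses all $n$ experts. If they agree on the true class and are not redundant, each new signal must multiply its posterior probability by a large factor. The product of these factors is at most $e^L$.

**Theorem 2 (Guarantees for Weighted Pools).** For every $n\ge2$ and every $\mu$, the ratio of $Z^{\log}$ is at least $W/n$. The ratio of $(Z^{\log}+\bar P)/2$ is at least

$$\frac1n\left\{1+\frac{\log(1+L/136)}{2L}+\frac{e^{-2L/(n-1)}}{900}\right\}.$$

## 3 Analysis of least favorable structures

Write $a=|A|$ and $b=|B|$. Since $d(A,B)$ is nonincreasing in $A$, Assumption 2 is equivalent to

$$\Delta(A,B,i):=d(A,B)-d(A,B\cup\{i\})\ge0$$

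for all triples with $i\in A\setminus B$ and $B\not\subseteq A$. We call these triples *nontrivial*.

Our structures attach the rarest class to an event $\mathcal T$ determined by the signals, so that its likelihood ratio is $x_B=\Pr(\mathcal T\mid S_B)/\Pr(\mathcal T)$. After rescaling, the leading parts of $f$ and $d$ are

$$f^\circ(B)=E\phi(x_B),\qquad d^\circ(A,B)=E\phi(x_B)-E\phi(E[x_B\mid S_A]),$$

where the expectations are over the signals only. Define $\Delta^\circ$ from $d^\circ$ as above. In all our examples, $x_B=1_{\mathcal T_B}/\Pr(\mathcal T_B)$ for some event $\mathcal T_B$, and then

$$f^\circ(B)=-\log\Pr(\mathcal T_B),\qquad d^\circ(A,B)=E[-\log\Pr(\mathcal T_B\mid S_A)\mid\mathcal T_B].\tag{1}$$

**Lemma 2.** Let $t\in[0,1)$ be random and not identically zero. Given $t$, let $s_1,\dots,s_n$ be independent Bernoulli$(t)$ bits. Take $S_i=s_i$ and $\mathcal T=\{s_{[n]}=1\}$, where $s_B=1$ means that all bits in $B$ equal one. For a nontrivial triple, let $N=\sum_{j\in A}s_j$ and $\pi(N)=\Pr(s_{B\setminus A}=1\mid s_A)$. Then $\pi$ is nondecreasing, and

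$$\Delta^\circ(A,B,i)\ge E\left[1\{s_i=0\}\log\frac{\pi(N+1)}{\pi(N)}\,\middle|\,s_B=1\right]\ge0.$$

In this structure the reports reveal all the signals, so we modify it in two ways. To *share* a finite-valued variable among a set of experts, we give them uniformly random residues whose sum encodes it (cf. Shamir, 1979). A group that contains the whole set recovers the variable, and any other group sees independent noise.

Fix $0<\eta\le1/100$ and $K>0$, and put

$$\beta=\frac n\eta,\qquad\gamma=27\beta,\qquad\rho_b=\frac{(2b+1)(2b+2)}{(\gamma+2b+1)(\gamma+2b+2)},$$

$$w=\tfrac12e^{-K}(\gamma+1)(\gamma+2),\qquad\lambda=(1-3\eta)K-\log(4/\rho_1).$$

*Alarm component.* With probability $w$, let $t$ be the square of a Beta$(1,\gamma)$ variable, and otherwise let $t=0$. Draw the bits as in Lemma 2, with $\mathcal T=\{s_{[n]}=1\}$. Draw an independent false alarm $z\sim{\rm Bernoulli}(\eta e^{-K})$. Expert $i$ sees $\tilde s_i=\max(s_i,z)$, and $(s_i,s_j,z)$ is shared among each pair $\{i,j\}$.

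*Agreement component.* Let $t\sim{\rm Beta}(\beta,\beta)$ and draw the bits as in Lemma 2. Expert $i$ sees $s_i$, and $\mathcal T$ is the event that all bits are equal.

**Lemma 3.** Suppose $w\le1/2$ and $\lambda\ge1$. For a nontrivial triple, let
$$\chi=1\{A\cap B=\emptyset\}\exp\left\{-\frac{ab(b-1)}{24\beta^2}\right\}.$$
Then $\Delta^\circ\ge\lambda\chi$ in the alarm component, and $\Delta^\circ\ge1/(6\beta)-\chi\log2$ in the agreement component.

The agreement component holds about $n-1$ bits of information, none of which appears in the reports. It can violate the substitutes inequality only for disjoint groups, and the alarm component repairs those violations. Most alarms seen by a group are false and invisible outside it, which makes its belief hard for a disjoint group to predict. Mixing the two components gives the second part of the next theorem. The first part transfers a squared-error example of Neyman (2024).

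**Theorem 3 (Upper Bounds for All Rules).**

1. For every $n\ge2$ and every $\mu$, $V_n(\mu)\le4n/(n+1)^2$.
2. There is an absolute constant $C_0$ such that, if $L\ge C_0n$, then
$$nV_n(\mu)\le\frac{K+\log(1/\eta)+1}{(1-4\eta)K-2\log(2n)},$$
where $\eta=\max\{1/L,\,40e^{-L/(6n)}\}$ and $K=L-3n\log(40/\eta)\ge L/2$.

## 4 Dependence of $V_n(\mu)$ on the numbers of experts and classes

The quantity $nV_n(\mu)-1$ is the best relative improvement on the guarantee of a random expert. Theorems 2 and 3 bound it in every regime.

**Corollary 1 (Size of the Improvement).** There are absolute constants $c_0,C>0$ such that, for all $n,m\ge2$ and all $\mu$,

$$c_0\left\{\frac{\log(1+L)}L+e^{-4L/n}\right\}\le nV_n(\mu)-1\le C\left\{\frac{\log(1+L)}L+e^{-L/(6n)}\right\}.$$

Along any sequence of problems, $nV_n(\mu)\to1$ if and only if $L/n\to\infty$.

For a uniform prior $L=\log m$, so a constant-factor improvement is possible exactly when $n$ is at least of order $\log m$. A binary event of small probability $\tau$ behaves like a problem with $1/\tau$ classes. With few experts, the leading constant is also determined.

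**Corollary 2 (Optimality of the Weighted Logarithmic Pool).** If $L\to\infty$ and $2\le n\le L/\log^2L$, then

$$nV_n(\mu)=1+\frac{\log L+O(\log n)}{L}.$$

For fixed $n$, the ratio of $Z^{\log}$ is within $O(1/L)$ of $V_n(\mu)$.

## 5 Discussion

Neyman and Roughgarden (2022) showed that projective substitutes allow a constant-factor improvement on a random expert under squared error. Theorem 1 identifies approximate symmetry of the divergence as the exact condition on the loss for this conclusion. Under the logarithmic loss, the conclusion holds only when the number of experts is at least of the order of $L$. The obstruction is that one conditional expectation can preserve almost all of a relative entropy while the next destroys almost all of it. A related separation for Markov chains is studied by Caputo et al. (2024).

We have not optimized the numerical constants. The constants in the two exponents of Corollary 1 differ. For a fixed prior and large $n$, we show only that $nV_n(\mu)$ lies between an absolute constant above one and four.

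## Supplementary material

### S1. Preliminaries

This section applies to any loss satisfying Assumption 1. The function $G(p)=-\sum_yp_y\ell(p,y)$ is bounded and strictly convex. For a random distribution $P$ with mean $\mu$, let $J(P)=E\,D(P\|\mu)=EG(P)-G(\mu)$. Since $D(p\|q)-G(p)$ is linear in $p$,

$$f(A)=J(P_A),\qquad d(A,B)=f(B)-J(P_{B\to A}),$$

and $P_{B\to A}$ minimizes $E\,D(P_B\|R)$ over functions $R$ of $S_A$.

Assumption 2 with $A\subseteq B$ says that $f$ is submodular. After relabeling, this gives $h=\delta_0\ge\delta_1\ge\cdots$. Since $nr=\sum_{k=1}^{n-1}(h-\delta_k)$,

$$h-\delta_1\le\frac1{n-1}\sum_{k=1}^{n-1}(h-\delta_k)\le2r.\tag{2}$$

In particular $h\ge f_n/n$, so a random expert has ratio at least $1/n$.

Adding the elements of $A$ to $B$ one at a time gives $d(A,B)\ge f(A\cup B)-f(A)$. Apply this to $[k]$ and $\{k+1\}$ in both orders. With $\bar P_k$ the average of the first $k$ reports, we obtain

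$$J(P_{[k]\to\{k+1\}})\le h-\delta_k,\qquad\delta_k\le E\,D(P_{k+1}\|\bar P_k).\tag{3}$$

A *mixture* of structures with a common prior selects one at random and announces the choice to all experts. Its values of $f$, $d$ and $\Delta$ are the weighted averages of those of the components. Since the loss is proper, the gain of any rule is at most the weighted average of $J(\Pr(Y=\cdot\mid P_1,\dots,P_n))$ over the components.

### S2. Proof of Theorem 1

Let $p,q$ be interior points, or arbitrary points if the loss is bounded. Put $q_t=q+t(p-q)$ and $\psi(t)=D(q_t\|q)$. The function $\psi$ is convex, and $\sum_y(p_y-q_y)\{\ell(q,y)-\ell(q_t,y)\}$ is a continuous choice of subgradient. Hence $\psi$ is differentiable, $\psi(0)=\psi'(0)=0$, and

$$D(q_s\|q_t)=\psi(s)-\psi(t)-(s-t)\psi'(t).\tag{4}$$

**Part 1.** We add false alarms to the mixture of threshold structures used by Neyman and Roughgarden (2022, Proposition 2.5).

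Choose interior points with $D(q\|p)=\theta D(p\|q)$, where $\theta>0$ can be made arbitrarily small. Rescale the loss so that $\psi(1)=1$. By (4), $\psi'(1)=1+\theta$, so convexity gives

$$t-\theta\le\psi(t)\le t\qquad(0\le t\le1).\tag{5}$$

Fix $\rho,\epsilon\in(0,1)$ and draw a set $R\subseteq[n]$ as follows. With probability $1-\epsilon$, take $R=\emptyset$. Otherwise include each expert independently with probability $\rho$. Let $Y\sim p$ if $R=[n]$, and $Y\sim q$ otherwise.

In component $k\in[n]$, the bit $1\{I\subseteq R\}$ is shared among $I$, for every set $I$ of size $k$. A group $A$ then learns $R\cap A$ if $|R\cap A|\ge k$. Otherwise it learns only that $|R\cap A|<k$. All components have the same prior.

Write $P_{B\to A}=q_T$, so that $J(P_{B\to A})=E\psi(T)-\psi(\epsilon\rho^n)$, and let $c=|A\cap B|$. If $b<k$, then $T$ is constant and $J(P_{B\to A})=0$. If $b\ge k$, then

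$$\Pr(R=[n]\mid S_B)=\rho^{n-b}1\{B\subseteq R\}.$$

On $\{|R\cap A|<k\}$ we have $T\le\epsilon/(1-\epsilon)$. Since $\psi'(0)=0$, this event contributes $o(\epsilon)$ to $E\psi(T)$, and likewise $\psi(\epsilon\rho^n)=o(\epsilon)$. On its complement, $T\in\{0,\rho^{n-c}\}$ and

$$E[T\,1\{|R\cap A|\ge k\}]=\epsilon\rho^n\Pr\{c+{\rm Bin}(a-c,\rho)\ge k\}.$$

By (5), for all $A$, $B$ and $k$,

$$\limsup_{\epsilon\to0}\left|\frac{J(P_{B\to A})}{\epsilon\rho^n}-1\{c\ge k\}\right|\le n\rho+\theta\rho^{-n}.$$

The case $A=B$ covers $f(B)$. Choosing first $\rho$, then $\theta$, then $\epsilon$, we can make all these errors arbitrarily small.

Mix the components with fixed probabilities $w_1>\dots>w_n>0$. A nontrivial triple has $c<b<n$, and $\Delta/(\epsilon\rho^n)$ is arbitrarily close to $w_{c+1}-w_{b+1}>0$. Hence Assumption 2 holds. Also, $f([n])/(\epsilon\rho^n)$ is arbitrarily close to one.

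The reports are constant in every component with $k\ge2$. The gain of any rule, divided by $\epsilon\rho^n$, is therefore at most $w_1$ plus an arbitrarily small error. Letting $w_1\downarrow1/n$ gives $\inf_\mu V_n(\mu)\le1/n$. A random expert gives the reverse inequality.

**Part 2.** Let $p$ be uniform. For interior $q$,
$$D(p\|q)\le\alpha^{-1}D(q\|p)\le\alpha^{-1}\max_y\ell(p,y).$$
Thus the loss is bounded. By continuity, $D(p\|q)\ge\alpha D(q\|p)$ holds for all pairs in the closed simplex. For any pair, (4) with $s=0$ now gives $(1+\alpha)\psi(t)\le t\psi'(t)\le(1+1/\alpha)\psi(t)$. Therefore

$$\psi(t)\le t^{1+\alpha}\psi(1),\qquad\psi'(t)\le(1+1/\alpha)t^\alpha\psi(1).\tag{6}$$

We next recall the argument behind the pooling inequality of Neyman and Roughgarden (2023). Let $F(z)=n^{-1}\sum_iD(z\|P_i)$ and $Z=Z^{\rm qa}$. The function $F(z)-D(z\|Z)$ is linear in $z$. Since $Z$ minimizes $F$ and $D(\cdot\|Z)$ has zero derivative at $Z$, this linear function is also minimized at $Z$. Evaluating it at a vertex gives

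$$\frac1n\sum_i\ell(P_i,y)-\ell(Z,y)\ge F(Z)\ge\frac\alpha n\sum_iD(P_i\|Z)\ge\frac\alpha n\sum_iD(P_i\|\bar P_n).$$

Put $\sigma_k=h-J(\bar P_k)=E\,D(P_k\|\bar P_k)$. Exchangeability and convexity give $\sigma_k\le\sigma_n\le h$, and we have shown that

$$v(Z)\ge h+\alpha\sigma_n.$$

Take $q=P_1$ and $p=P_2$. By (6) and (3),
$$\sigma_2=E\{\psi(1)/2-\psi(1/2)\}\ge\tfrac12(1-2^{-\alpha})\delta_1.$$
Let $\kappa=\alpha(1-2^{-\alpha})/2\le1$. Since $\delta_1\le h$,

$$v(Z)\ge h+\kappa\delta_1\ge(1+\kappa)\frac{h+\delta_1}2\ge(1+\kappa)\frac{f_n}n.$$

For the limit, take $q=\bar P_k$, $p=P_{k+1}$ and $t=1/(k+1)$. By (4), convexity and (6),
$$D(p\|q_t)\ge\psi(1)-\psi'(t)\ge c_k\psi(1),\qquad c_k=1-(1+1/\alpha)(k+1)^{-\alpha}.$$
If $c_k>0$ and $n>k$, then (3) gives $\sigma_n\ge c_k\delta_k$. Since $v(Z)\ge h$ and $v(Z)\ge(1+\alpha)\sigma_n$,

$$f_n\le kh+n\delta_k\le\left\{k+\frac n{c_k(1+\alpha)}\right\}v(Z).$$

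Let $n\to\infty$ and then $k\to\infty$. ∎

### S3. Proof of Lemma 1

We use the elementary bounds $(\sqrt x-1)^2\le\phi(x)\le(x-1)^2$ and $xu\le\phi(x)+e^u-1$. For $x>4$ we also have $x\le4(\sqrt x-1)^2$ and $x-1\le3(\sqrt x-1)^2$. Put

$$U=E_0(\sqrt{x_1}-1)^2,\qquad u_i=1\{x_i>4\}\log x_i.$$

Let $\tilde x=E_0[x_1\mid S_2,y]$. Jensen's inequality gives $E_0(\sqrt{x_2}-\sqrt{\tilde x})^2\le2H$. By (2) and (3), $E_0(\sqrt{\tilde x}-1)^2\le E_0\phi(\tilde x)\le2r$. Hence

$$U\le4(H+r).\tag{7}$$

Conditioning on $(S_{k+1},y)$ and using (3), we also get

$$E_0[x_{[k]}u_{k+1}]\le J(P_{[k]\to\{k+1\}})+E_0(e^{u_{k+1}}-1)\le h-\delta_k+3U.\tag{8}$$

**Part 1.** Let $g=\sqrt{x_1x_2}$. We claim that

$$\phi(g)\le5\{(\sqrt{x_1}-1)^2+(\sqrt{x_2}-1)^2\}+x_1u_2+x_2u_1.$$

By symmetry, assume $x_2\le x_1$. If $x_2\le4$, use $\phi(g)\le(g-1)^2$ and apply Cauchy–Schwarz to $g-1=\sqrt{x_2}(\sqrt{x_1}-1)+(\sqrt{x_2}-1)$. If $x_2>4$, then

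$$\phi(g)\le g\log x_2+g\log(g/x_2)\le x_1u_2+x_1\le x_1u_2+4(\sqrt{x_1}-1)^2.$$

This proves the claim. By (8) with $k=1$, followed by (2) and (7),
$$E_0\phi(g)\le16U+4r\le68(r+H).$$

**Part 2.** Let $T=Eu_1=E_0[x_1u_1]$. For $x\le4$ we have $\phi(x)\le9(\sqrt x-1)^2$, and for $x>4$ we have $\phi(x)\le x\log x$. Thus $h\le9U+T$.

Under $E$, all likelihood ratios are almost surely positive. For $1\le k<n$, put $j=k+1$ and $\xi_k=x_{[k+1]}/x_{[k]}$, and let $\Lambda=e^{1+2L/(n-1)}$. Pointwise,

$$u_1\le(u_1-u_j)_++\Lambda u_j/\xi_k+u_11\{\xi_k>\Lambda\}.\tag{9}$$

For the first term, $u_j\ge\log(x_j/4)$ gives

$$(u_1-u_j)_+\le2\log\frac{x_1+x_j}{2\sqrt{x_1x_j}}+1\{x_1>4\}\log16.$$

Since $E\,1\{x_1>4\}=E_0[x_11\{x_1>4\}]\le4U$, its expectation is at most $2\Gamma+12U$.

For the second term, (8) gives $E[u_j/\xi_k]\le E_0[x_{[k]}u_j]\le h-\delta_k+3U$.

For the third term, note that $E[u_1/\xi_k]\le E_0[x_{[k]}u_1]=T$ and that
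$$(\log\Lambda-1)1\{\xi>\Lambda\}\le\log\xi+1/\xi-1\qquad(\xi>0).$$
Multiply by $u_1$, take expectations and sum over $k$:

$$\frac{2L}{n-1}\sum_{k=1}^{n-1}E[u_11\{\xi_k>\Lambda\}]\le E\left[u_1\log\frac{x_{[n]}}{x_1}\right]\le LT.$$

The last step uses $x_{[n]}\le e^L$ and the fact that $x_1>1$ wherever $u_1>0$.

Averaging the expectation of (9) over $k$ and applying (2) gives
$$T\le2\Gamma+12U+\Lambda(2r+3U)+T/2.$$
Therefore $h\le4\Gamma+4\Lambda r+(33+6\Lambda)U$. By (7) and $\Lambda\ge e$, this is at most $80\Lambda(r+H+\Gamma)$. ∎

### S4. Proof of Theorem 2

The pool $Z^{\log}$ is almost surely well defined, because every report gives positive probability to the true label. We bound the logarithm of its normalizing constant using $\log z\le z-1$. The product $\prod_ix_i^{W/n}$ is the geometric mean of $(x_ix_j)^{W/2}$ over pairs, so it is at most their arithmetic mean. With $g=\sqrt{x_1x_2}$,

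$$v(Z^{\log})\ge Wh-E_0(g^W-1).$$

The convex function $u\mapsto e^{(W-1)u}-1$ equals $u/136$ at $u=0$ and at $u=L$. It lies below that line on $[0,L]$ and above it for $u<0$. Substituting $u=\log g$ and integrating in $g$ from $1$ gives

$$\frac{g^W-1}W\le g-1+\frac{\phi(g)}{136}\qquad(0\le g\le e^L).$$

Since $E_0g=1-H$ and $h=f_n/n+r$, Lemma 1(1) yields

$$v(Z^{\log})\ge W\left\{\frac{f_n}n+\frac{r+H}2\right\}.$$

This proves the first claim.

By concavity of the logarithm, $v(\bar P)\ge E\log\{(x_1+x_2)/2\}=h+\Gamma$. By concavity again,

$$v\left(\frac{Z^{\log}+\bar P}2\right)\ge\frac{W+1}2\cdot\frac{f_n}n+\frac{r+H+\Gamma}4.$$

The second claim follows from Lemma 1(2), $h\ge f_n/n$ and $320e<900$. ∎

### S5. Proof of Lemma 2

Changing an observed bit from zero to one reweights the posterior of $t$ by the increasing function $t/(1-t)$. This makes the posterior stochastically larger, so $\pi$ is nondecreasing.

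Let $g=-\log\pi$ and $N'=N-s_i$. The sets $B$ and $B\cup\{i\}$ have the same part outside $A$, so they have the same function $\pi$. Work conditionally on $s_B=1$. By (1),

$$\Delta^\circ=Eg(N)-E[g(N)\mid s_i=1]=\Pr(s_i=0)\left\{E[g(N')\mid s_i=0]-E[g(N'+1)\mid s_i=1]\right\}.$$

The variable $N'$ is stochastically larger given $s_i=1$ than given $s_i=0$, and $g$ is nonincreasing. The last expectation is therefore at most $E[g(N'+1)\mid s_i=0]$, which proves the bound. ∎

### S6. Proof of Lemma 3

For either component, let $d^u$ and $\Delta^u$ denote $d^\circ$ and $\Delta^\circ$ in the unmodified structure of Lemma 2 with the same law of $t$.

**Alarm component.** The moments $M_b=Et^b$ satisfy $M_1=e^{-K}$ and $M_{b+1}/M_b=\rho_b$ for $b\ge1$. Also,

$$\rho_b\le12b^2/\gamma^2\quad(b\ge1),\qquad\rho_b\le15b(b-1)/\gamma^2\quad(b\ge2).\tag{10}$$

Lemma 2 gives $\Delta^u\ge0$ for every nontrivial triple. Suppose now that $A\cap B=\emptyset$. By Jensen's inequality, $\Pr(N=0\mid s_B=1)\ge(1-\rho_b)^a$. Moreover,

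$$\frac{\pi(1)}{\pi(0)}=\frac{E\,t^{b+1}(1-t)^{a-1}}{E\,t^b(1-t)^a}\cdot\frac{E(1-t)^a}{E\,t(1-t)^{a-1}}.$$

Ratios of consecutive moments of a positive measure are nondecreasing. The first factor is therefore at least

$$\frac{E\,t^2(1-t)^{a-1}}{E\,t(1-t)^{a-1}}\ge\frac{M_2-nM_3}{M_1}=\rho_1(1-n\rho_2)\ge\frac{\rho_1}2.$$

The second factor is at least $(1-w)/M_1\ge e^K/2$. Keeping only the event $N=0$ in Lemma 2 gives

$$\Delta^u\ge(1-\rho_b)^a\{K-\log(4/\rho_1)\}\qquad(A\cap B=\emptyset).\tag{11}$$

Suppose $a,b\ge2$. Each group involved knows its own bits and the independent variable $z$, so $\Delta^\circ=\Delta^u$. This settles the case $A\cap B\ne\emptyset$. For disjoint sets, (10) and $\gamma^2=729\beta^2$ give $(1-\rho_b)^a\ge e^{-2a\rho_b}\ge\chi$, so (11) proves the claim.

Suppose $\min(a,b)=1$, which forces $A\cap B=\emptyset$. For a single expert, $\mathcal T_j=\{\tilde s_j=1\}$, and its probability lies in $[M_1,(1+\eta)M_1]$. We compare $d^\circ$ with $d^u$ in the three cases where they may differ.

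- If $A=\{i\}$, then $d^\circ(A,B\cup\{i\})=f^\circ(B\cup\{i\})-f^\circ(\{i\})\le d^u(A,B\cup\{i\})+\eta$.
- If $A=\{i\}$ and $b\ge2$, then $d^\circ(A,B)\ge d^u(A,B)$, because $\tilde s_i$ is a function of $(s_i,z)$.
- If $B=\{j\}$, then conditioning on $(s_A,z)$ gives
$$d^\circ(A,B)\ge\Pr(z=0\mid\tilde s_j=1)\,d^u(A,B)\ge d^u(A,B)-\eta K,$$
since $d^u(A,B)\le K$.

As $K\ge1$, it follows that $\Delta^\circ\ge\Delta^u-2\eta K$. In this case (10) gives $a\rho_b\le12n^2/\gamma^2\le\eta$. By (11), $\Delta^\circ\ge\lambda\ge\lambda\chi$.

**Agreement component.** Here

$$\pi(N)=\prod_{l=0}^{|B\setminus A|-1}\frac{\beta+N+l}{2\beta+a+l}.$$

Since $n\le\beta$, we have $\log\{\pi(N+1)/\pi(N)\}\ge1/(2\beta)$ for $N<a$, and $\Pr(s_i=0\mid s_B=1)=\beta/(2\beta+b)\ge1/3$. Lemma 2 gives $\Delta^u\ge1/(6\beta)$.

By the symmetry between zeros and ones, $\mathcal T_B$ is the event that the bits in $B$ agree, and the outer conditioning in (1) may be replaced by $s_B=1$. If $A\cap B\ne\emptyset$, then $\Pr(\mathcal T_B\mid s_A)=\pi(N)$ on this event, so $d^\circ(A,B)=d^u(A,B)$. This always applies to the pair $(A,B\cup\{i\})$.

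If $A\cap B=\emptyset$, let $\pi_1=\pi(N)$ and $\pi_0=\pi(a-N)$. Then

$$d^u(A,B)-d^\circ(A,B)=\frac{E\left[\pi_1\log\frac{\pi_0+\pi_1}{\pi_1}+\pi_0\log\frac{\pi_0+\pi_1}{\pi_0}\right]}{2E\pi_1}\le\frac{E\sqrt{\pi_0\pi_1}}{E\pi_1}\log2.$$

We used the bound $-u\log u-(1-u)\log(1-u)\le2\sqrt{u(1-u)}\log2$ for $u\in[0,1]$ (Lin, 1991). Now $E\pi_1=\prod_{l<b}(\beta+l)/(2\beta+l)$. The arithmetic–geometric mean inequality, applied to each factor of $\sqrt{\pi_0\pi_1}$, gives

$$\frac{E\sqrt{\pi_0\pi_1}}{E\pi_1}\le\prod_{l=0}^{b-1}\frac{(\beta+a/2+l)(2\beta+l)}{(2\beta+a+l)(\beta+l)}=\prod_{l=0}^{b-1}\left\{1-\frac{al}{2(2\beta+a+l)(\beta+l)}\right\}.$$

Since $a+l\le\beta$, each factor is at most $e^{-al/(12\beta^2)}$, and the product is at most $\chi$. ∎

### S7. Proof of Theorem 3

**Part 1.** Let $U_0,\dots,U_n$ be independent standard normal variables. We use two components, each with a centered Gaussian variable $X$.

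- In the first, $S_i=(U_0,U_i)$ and $X=\sum_{i=0}^nU_i$. This is the example of Neyman (2024).
- In the second, $S_i=U_0+U_i$ and $X=\sum_iS_i/(n+1)$.

Let $X_\epsilon$ be $X$ clipped to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. For small $\epsilon$, set $P_{[n]}=\mu+\epsilon X_\epsilon(e_1-e_2)$, where $e_1,e_2$ are coordinate vectors. The prior is $\mu$.

As $u\to0$, $D(\mu+u(e_1-e_2)\|\mu)=(c_\mu+o(1))u^2$ for some $c_\mu>0$. Also $X_\epsilon\to X$ in mean square, and conditional expectations preserve this convergence. After division by $c_\mu\epsilon^2$, the quantities $f$ and $d$ therefore converge to their squared-error versions for $X$.

In the first component, the limit of $d(A,B)$ is $|B\setminus A|$ for nonempty $A$, so $\Delta$ has limit zero. The limit of $f([n])$ is $n+1$. Report $i$ is a function of $U_0+U_i$, so the limiting gain of any rule is at most

$${\rm Var}\,E[X\mid U_0+U_1,\dots,U_0+U_n]=\frac{4n}{n+1}.$$

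In the second component, the limit of $d(A,B)$ is ${\rm Var}(\sum_{j\in B\setminus A}S_j\mid S_A)/(b+1)^2$. Hence $\Delta$ has a positive limit for every nontrivial triple.

Give the second component probability $\kappa>0$. The mixture satisfies Assumption 2 for small $\epsilon$. Letting $\epsilon\to0$ and then $\kappa\to0$ proves the bound.

**Part 2.** The choice of $\eta$ gives $K\ge L/2$ and $\gamma\le27L^2$. If $C_0$ is large enough, then $\eta\le1/100$, $w\le1/2$ and $\lambda\ge1$, and the denominator in the theorem is at least $K/2$.

Let $\tau=e^{-L}$, and let $y_0$ be a class with prior probability $\tau$. In each component of Section 3, put $x=1_{\mathcal T}/\Pr(\mathcal T)$. Given all the signals, assign probability $\tau x$ to $y_0$ and $\mu_y(1-\tau x)/(1-\tau)$ to every other class $y$. The prior is then $\mu$.

We check that these are valid probabilities. For $b<n$, we have $1/\rho_b\le\{14.5\,n/(\eta b)\}^2$, and $\prod_{b<n}(n/b)\le e^n$. In the alarm component this gives

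$$x\le1/M_n\le x_{\max}:=e^K(40/\eta)^{2n}.$$

In the agreement component, $x\le2^n\le x_{\max}$. By the choice of $K$,

$$\tau x_{\max}=(\eta/40)^n\le1/(40\beta).\tag{12}$$

Let $x'$ be a conditional expectation of $x$, and let $x''$ be a conditional expectation of $x'$. The divergence between the corresponding class distributions is

$$\tau\{x'\log(x'/x'')-x'+x''\}+(1-\tau x'')\,\phi\!\left(\frac{1-\tau x'}{1-\tau x''}\right).$$

The first term has expectation $\tau\{E\phi(x')-E\phi(x'')\}$. The second lies between $0$ and $2\tau^2(x'-x'')^2$, and $E(x'-x'')^2\le E[(x')^2]\le x_{\max}$. Consequently

$$d^\circ\le d/\tau\le d^\circ+2\tau x_{\max}.\tag{13}$$

The same comparison holds for $f$ and for the gain of any posterior based on the signals.

Mix the alarm and agreement components with probabilities proportional to $1$ and $\omega=\lambda/\log2\ge1$. Measure all quantities in units of $\tau/(1+\omega)$. By Lemma 3, (12) and (13), every nontrivial triple satisfies

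$$\Delta\ge\frac\omega{6\beta}-\frac{1+\omega}{20\beta}>0.$$

Thus Assumption 2 holds.

For the full information, (1) and (13) give

$$f([n])\ge K+\sum_{b=1}^{n-1}\left\{\log\frac1{\rho_b}+\omega\log\frac{2\beta+b}{\beta+b}\right\}.$$

We have $\rho_b\le n^2\rho_1$ and $\log\{(2\beta+b)/(\beta+b)\}\ge\log2-\eta/2\ge(1-\eta)\log2$. Each summand is therefore at least

$$\log(1/\rho_1)-2\log n+\lambda-\eta K=(1-4\eta)K-2\log(2n).$$

Hence $f([n])\ge n\{(1-4\eta)K-2\log(2n)\}$.

It remains to bound the gain of a rule. In the agreement component, every report equals $\mu$. In the alarm component, the reports are functions of $\tilde s_1,\dots,\tilde s_n$. The conditional expectation of $x$ given these bits is the normalized indicator that they all equal one, and that event has probability at least $\eta e^{-K}$. By (12) and (13), every rule gains at most $K+\log(1/\eta)+1$. Dividing by the bound on $f([n])$ completes the proof. ∎

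### S8. Proofs of Corollaries 1 and 2

The lower bound in Corollary 1 follows from Theorem 2, because $\log(1+L/136)\ge\log(1+L)/136$ and $n-1\ge n/2$.

If $L<C_0n$, Theorem 3(1) gives $nV_n(\mu)-1\le3\le3e^{C_0/6}e^{-L/(6n)}$. If $L\ge C_0n$, Theorem 3(2) gives

$$nV_n(\mu)-1\le\frac{4\eta K+\log(1/\eta)+2\log(2n)+1}{(1-4\eta)K-2\log(2n)}.\tag{14}$$

The denominator is at least $K/2\ge L/4$, and both $n$ and $1/\eta$ are at most $L$. The right side is therefore $O(\eta+\log L/L)$, which is the required upper bound. The last assertion of Corollary 1 follows from the two bounds.

Under the conditions of Corollary 2, $\eta=1/L$ for large $L$, and $K=L\{1-O(1/\log L)\}$. Then (14) is at most $\{\log L+2\log n+O(1)\}/L$. By Theorem 2, $n$ times the ratio of $Z^{\log}$ is at least $1+(\log L-\log136)/L$. These two bounds prove both claims. ∎

## References

Arieli, I., Babichenko, Y. and Smorodinsky, R. (2018). Robust forecast aggregation. *Proceedings of the National Academy of Sciences* 115.

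Bauschke, H. H., Bolte, J. and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research* 42.

Caputo, P., Chen, Z., Gu, Y. and Polyanskiy, Y. (2024). Entropy contractions in Markov chains: half-step, full-step and continuous-time. Preprint.

Chen, Y. and Waggoner, B. (2016). Informational substitutes. *IEEE Symposium on Foundations of Computer Science*.

Chen, Z., Peng, C. and Tang, W. (2026). Prior-agnostic robust forecast aggregation. arXiv:2604.24517.

Frongillo, R., Monroe, M., Neyman, E. and Waggoner, B. (2025). Robust forecast aggregation via additional queries. arXiv:2512.05271.

Frongillo, R., Neyman, E. and Waggoner, B. (2023). Agreement implies accuracy for substitutable signals. *ACM Conference on Economics and Computation*.

Guo, Y., Hartline, J. D., Huang, Z., Kong, Y., Shah, A. and Yu, F.-Y. (2025). Algorithmic robust forecast aggregation. *ACM Conference on Economics and Computation*.

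Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation* 14.

Lakshminarayanan, B., Pritzel, A. and Blundell, C. (2017). Simple and scalable predictive uncertainty estimation using deep ensembles. *Advances in Neural Information Processing Systems*.

Lin, J. (1991). Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory* 37.

Neyman, E. (2024). *Algorithmic Bayesian Epistemology*. PhD thesis. arXiv:2403.07949.

Neyman, E. and Roughgarden, T. (2022). Are you smarter than a random expert? The robust aggregation of substitutable signals. *ACM Conference on Economics and Computation*. Numbering follows arXiv:2111.03153.

Neyman, E. and Roughgarden, T. (2023). From proper scoring rules to max-min optimal forecast aggregation. *Operations Research* 71.

Satopää, V. A., Baron, J., Foster, D. P., Mellers, B. A., Tetlock, P. E. and Ungar, L. H. (2014). Combining multiple probability predictions using a simple logit model. *International Journal of Forecasting* 30.

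Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22.
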